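# THE LIMITS OF BLACK BOX GRADIENT MEMORY: HIGH-ORDER SMOOTHNESS AND ONE POINT FEEDBACK

Claude

*Autonomous unpublished manuscript*

A PREPRINT

**ABSTRACT**

An iterative method moves through $\mathbb R^d$ with steps of length at most $\rho$, and we may evaluate the objective twice per step. How accurately can we know the gradient at the current point? The JAGUAR approximation of Bogdanov and Beznosikov has error of order $d\rho$. We determine the best possible error for every order of smoothness. If the $p$-th derivative is $L$-Lipschitz and the values are exact, this error is $\Theta(L\,d^{p(p+1)/2}\rho^p)$, with constants depending only on $p$. We also determine the contributions of one point and two point stochastic noise and, up to a logarithm, that of bounded noise. Our approximation works in real time along adaptively chosen paths. The lower bounds hold for convex functions and randomized estimators, even when the whole path is known in advance. As an application, a Lipschitz Hessian removes the factor $d$ from the $1/\varepsilon$ term in the complexity of plain Frank-Wolfe with two values per step.

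**Keywords** Zeroth-order methods · Gradient approximation · Minimax bounds · High-order smoothness · Frank-Wolfe algorithms

## 1 Introduction

A finite-difference gradient costs order $d$ function values. JAGUAR [1, 2] spends only two per step: it refreshes one random coordinate and remembers the others. Its analysis does not depend on the method that produces the iterates. Theorems 1 and 2 of [1] use only a bound on the step length.

These theorems are therefore upper bounds for an estimation problem of independent interest, which raises two questions.

- What is the smallest gradient error that any memory can guarantee with two values per step?
- JAGUAR gains nothing from additional smoothness, even on quadratics. Can another memory gain from it, and how does the gain depend on $d$?

We answer both. For functions with an $L$-Lipschitz $p$-th derivative, the minimax root mean square error is of the order of the sum of the applicable entries in the last column below.

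| Source of error | JAGUAR [1], $p=1$ | Minimax error, every $p\ge1$ |
|---|---|---|
| Motion of the path | $Ld\rho$ | $L\,d^{p(p+1)/2}\rho^p$ |
| Bounded noise $\Delta$ | $(dL\Delta)^{1/2}$ | $L(\sqrt d\,\Delta/L)^{p/(p+1)}$, up to a logarithm |
| Two point noise $\sigma_\nabla$ | order $\rho^{1/3}$ | $L(d^2\sigma_\nabla^2\rho/L^2)^{p/(2p+1)}$ |
| One point noise $\sigma_f$ | order $\rho^{1/6}$ | $L(d^2\sigma_f^2\rho/L^2)^{p/(2p+3)}$ |

In the middle column we optimized the smoothing parameter of [1] and took $\rho\asymp1/k$, as in its step size rule.

The exponent $p(p+1)/2$ has a simple origin. Measuring the derivative of order $j$ takes $d^j$ steps, so the stored value refers to a point at distance $d^j\rho$. If every order is stored at its own point, the error is the product of these distances. We prove that this product cannot be avoided. With stochastic noise we need a second hierarchy, which transports an old, well averaged gradient to the present.

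## 2 Related work

**Gradient memory.** Coordinate memory appears in SEGA [3], and momentum averaging for Frank-Wolfe in [4]. JAGUAR combines them with finite differences. We know of no earlier minimax result for the problem studied here.

**Lazy derivatives.** The closest upper bounds come from methods that reuse a Hessian for about $d$ iterations [5], and from their zero-order versions [6]. These contain the trade-off behind our noiseless bound for $p=2$. The method of [7] reuses the derivative of order $p$ and recomputes the lower ones. We make all orders lazy at different rates and prove that this schedule is optimal.

**Estimation at a fixed point.** High-order difference formulas for noisy oracles are classical [8, 9]. Random directions reduce the smoothing bias [10], and we use concentration on the sphere as in [11]. For $p=1$, our upper bound needs only such ingredients.

**Other borrowed tools.** We combine derivatives measured at different points by Abel–Goncharov interpolation [12]. Our telescoping sum resembles nested variance reduction [13], and our oracle schedule is earliest-deadline-first [14]. The lower bounds use Gaussian priors under linear information [15] and a direction hidden by bounded noise, as in [16]. Recent exact-value lower bounds [17, 18] concern finding a minimizer, which is a different task.

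## 3 Main results

We fix an integer $p\ge1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $\mathcal O$ and $\Theta$ hide constants that depend only on $p$. Vectors carry the Euclidean norm and tensors the operator norm.

### 3.1 LADDER gradient approximation. Non-stochastic case

Here the oracle returns $f_\delta(x)=f(x)+\delta(x)$. A *pair* consists of two oracle calls, at points $x$ and $y$. We write $Y(x,y)$ for the difference of the answers.

**Assumption 1 (Smoothness).** *For some $L>0$ and all $x,y\in\mathbb R^d$,*
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|.$$

**Assumption 2 (Bounded steps).** *The path satisfies $\|x^{k+1}-x^k\|\le\rho$, where $\rho>0$. The point $x^{k+1}$ may depend on $f$ and on everything sampled or observed up to step $k$.*

**Assumption 3 (Bounded noise).** *For all $x$, $|\delta(x)|\le\Delta$.*

Let $c_{-p},\dots,c_p$ be the weights for which $\sum_lc_lq(l)=q'(0)$ for every polynomial $q$ of degree at most $2p$. They satisfy $c_{-l}=-c_l$. For a smoothing parameter $\gamma$, put
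$$D_uf(x)=\frac1\gamma\sum_{l=-p}^pc_lf(x+l\gamma u).$$

**Algorithm 1** $\mathrm{DER}_j(a,m)$: approximation of $\nabla^jf(a)$

1. Sample a uniformly random orthonormal basis $u_1,\dots,u_d$.
2. For every $(i_1,\dots,i_j)$, compute $D_{u_{i_1}}\cdots D_{u_{i_j}}f(a)$, replacing each value $f(x)$ by the mean of $m$ new measurements $Y(x,a)$.
3. Return the symmetrization of the tensor with these entries in the sampled basis.

This takes $m(2pd)^j$ pairs. The next lemma combines tensors measured at different points.

**Lemma 1.** *Let $T_j$ be a symmetric tensor of order $j$ and let $a_j\in\mathbb R^d$, for $j=1,\dots,p$. There is a polynomial $P$ of degree at most $p$ with $\nabla^jP(a_j)=T_j$ for all $j$.*

*Suppose that $\|a_j-\bar x\|\le r_j$, where $r_1\le\dots\le r_p$. Put $\epsilon_j=\|T_j-\nabla^jf(a_j)\|$. Under Assumption 1,*
$$\sup_{\|x-\bar x\|\le r_1}\|\nabla P(x)-\nabla f(x)\|\le\sum_{j=1}^p\epsilon_j\prod_{i<j}(2r_i)+L\prod_{i=1}^p(2r_i).$$

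Appendix B contains the proof and an explicit formula for $P$.

We spread the measurements over time. A *stream of period $n$* starts a job at each of the steps $0,n,2n,\dots$. Each job must finish within $n$ steps, and its result is used during the following $n$ steps. One extra job, performed at $x^0$ during initialization, serves the first $n$ steps. The result used at step $k$ thus refers to time
$$\tau_n(k)=\max\{0,\ n(\lfloor k/n\rfloor-1)\},\qquad 0\le k-\tau_n(k)<2n.$$
Set $K=2(2p)^p+6p^2$.

**Algorithm 2** LADDER. Non-stochastic case

1. For $j=1,\dots,p$, run a stream of period $Kd^j$. Its job started at step $t$ is $\mathrm{DER}_j(x^t,1)$.
2. At each step, spend one pair on an unfinished job with the earliest deadline, if there is one.
3. At step $k$, let $T_j$ be the result in use from stream $j$, and let $a_j$ be its point.
4. Form the polynomial $P_k$ of Lemma 1 and output $h^k=\nabla P_k(x^k)$.

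**Theorem 1 (Accuracy of LADDER. Non-stochastic case).** *Under Assumptions 1–3, take*
$$\gamma=\max\left\{d^{\frac{p+1}2}\rho,\ \Big(\frac{\sqrt d\,\Delta}{L}\Big)^{\frac1{p+1}}\right\}.$$
*Algorithm 2 uses $\mathcal O(d^p)$ pairs for initialization and at most one pair per step. For every $k$,*
$$\mathbb E\sup_{\|x-x^k\|\le\rho}\|\nabla P_k(x)-\nabla f(x)\|^2\lesssim L^2\gamma^{2p}.\tag{1}$$

Appendix B proves this together with Theorem 2. No bound on the lower derivatives is needed. By comparison, run JAGUAR on $f(x)=x_1^2/2$ along $x^k=k\rho e_1$. Its error is $\rho$ times the age of the first coordinate, which is of order $d\rho$ for $k\ge d$, although the Hessian is constant.

### 3.2 LADDER gradient approximation. Stochastic case

Now $f(x)=\mathbb Ef(x,\xi)$, and the oracle returns $f(x,\xi)+\delta(x,\xi)$. Different pairs use independent samples. The two calls within a pair use independent samples in one point feedback (opf), and a common sample in two point feedback (tpf).

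We call $Z$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

**Assumption 4 (Stochastic oracle).** *For all $x$, $\mathbb E\,\delta(x,\xi)^2\le\Delta^2$. With $\zeta(x)=f(x,\xi)-f(x)$, the following holds.*

- *In opf, $\zeta(x)$ is $\sigma_f$-sub-Gaussian for all $x$. We then set $\sigma_\nabla=0$.*
- *In tpf, $\zeta(x)-\zeta(y)$ is $\sigma_\nabla\|x-y\|$-sub-Gaussian for all $x,y$. We then set $\sigma_f=0$.*

Our $\sigma_\nabla$ measures gradient noise in a single direction. For $p=1$, the proof uses only the corresponding variance bounds, which follow from the variance assumptions of [1] imposed on $\mathbb R^d$.

Define
$$\gamma=\max\left\{d^{\frac{p+1}2}\rho,\ \Big(\frac{\sqrt d\,\Delta}{L}\Big)^{\frac1{p+1}},\ \Big(\frac{d^2\sigma_\nabla^2\rho}{L^2}\Big)^{\frac1{2p+1}},\ \Big(\frac{d^2\sigma_f^2\rho}{L^2}\Big)^{\frac1{2p+3}}\right\}\tag{2}$$
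and
$$m_*=\frac{d(\sigma_f+\sigma_\nabla\gamma)^2}{L^2\gamma^{2p+2}}\le\frac{\gamma}{d\rho}.\tag{3}$$
The inequality follows from (2), because one of $\sigma_f,\sigma_\nabla$ is zero.

**Lemma 2.** *Under Assumptions 1 and 4, for $1\le j\le p$,*
$$\Big(\mathbb E\|\mathrm{DER}_j(a,m)-\nabla^jf(a)\|^2\Big)^{1/2}\lesssim L\gamma^{p+1-j}\Big(d^{\frac{j-1}2}+\sqrt{m_*/m}\Big).$$

An accurate gradient therefore takes about $dm_*$ steps to measure. By then the path may have moved too far for the stored Hessian to correct it. We measure the change of the gradient along the actual displacement instead.

For $a\ne b$, put $s=\|b-a\|$ and $e=(b-a)/s$. Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange basis for the nodes $0,\dots,p-1$. Define
$$\mathrm{INC}(a,b,m)=\sum_{l=0}^{p-1}\big(\ell_l(s/\gamma)-\ell_l(0)\big)\,\mathrm{DER}_1(a+l\gamma e,m),$$
and set $\mathrm{INC}(a,a,m)=0$.

**Lemma 3.** *Under Assumptions 1 and 4, if $\|b-a\|\lesssim\gamma$, then*
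$$\Big(\mathbb E\|\mathrm{INC}(a,b,m)-\nabla f(b)+\nabla f(a)\|^2\Big)^{1/2}\lesssim L\gamma^{p-1}\|b-a\|\Big(1+\sqrt{m_*/m}\Big).$$

Both lemmas are proved in Appendix B. Lemma 3 shows that short displacements need little averaging.

Let $I\ge0$ be the smallest integer with $4^I\ge m_*$. For $0\le i\le I$, put
$$n_i=Kd\,4^i,\qquad m_i=\lceil8^i/2^I\rceil,\qquad t_i(k)=\tau_{n_i}(k).$$

**Algorithm 3** LADDER. Stochastic case

Run Algorithm 2 with its first stream replaced as follows.

1. Run a stream of period $n_I$. Its job started at step $t$ is $\mathrm{DER}_1(x^t,m_I)$.
2. For each $i<I$, run a stream of period $n_i$. Its job started at step $t$ is $\mathrm{INC}(x^{t_{i+1}(t+n_i)},x^t,m_i)$. Its initial result is zero.
3. At step $k$, let $T_1$ be the sum of the results in use from these streams, and let $a_1=x^{t_0(k)}$.

Since $t_{i+1}(t+n_i)\le t$, every job refers only to points already seen.

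**Theorem 2 (Accuracy of LADDER. Stochastic case).** *Under Assumptions 1, 2 and 4, take $\gamma$ from (2). Algorithm 3 uses $\mathcal O(d^p+dm_*)$ pairs for initialization and at most one pair per step. It satisfies (1) for every $k$.*

The proof is in Appendix B. The theorem counts oracle calls. The algorithm stores a tensor with $d^p$ entries, so its memory and arithmetic costs grow quickly with $p$.

### 3.3 Lower bounds

We now give the estimator more power. It may know the entire path, distribute its calls as it wishes, and give all its answers at the end.

**Theorem 3 (Optimality).** *There are constants $d_0,C$, depending only on $p$, with the following property. Let $d\ge d_0$ and $N\ge C(d^p+dm_*)$. There is a deterministic path satisfying Assumption 2 such that, for every randomized estimator using at most $2N$ pairs, some convex function and oracle satisfying Assumptions 1 and 4 give*
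$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|h^k-\nabla f(x^k)\|^2\gtrsim\frac{L^2\gamma^{2p}}{\Lambda}.$$
*Here $\Lambda=1$, unless the maximum in (2) is attained only by the term containing $\Delta$. In that case $\Lambda=(\log16N)^{p/(p+1)}$.*

The proof is in Appendix C. For $C$ large enough, the budget of $2N$ pairs covers LADDER together with its initialization. The upper and lower bounds therefore apply to a common class of estimators.

The next corollary identifies the range of step lengths in which JAGUAR is optimal.

**Corollary 1.** *Consider exact values, $d\ge d_0$ and $N\ge Cd^2$. For convex functions with an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, the minimax root mean square error is*
$$\Theta\big(\min\{dL_1\rho,\ d^3L_2\rho^2\}\big).$$

This is also proved in Appendix C. Thus JAGUAR is optimal up to a constant when $\rho\gtrsim L_1/(d^2L_2)$. For shorter steps its worst-case error exceeds the optimum by a factor of order $L_1/(d^2L_2\rho)$.

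### 3.4 Frank-Wolfe via LADDER

Let $Q$ be convex and compact with diameter $D$. Let $f$ be convex and $L_1$-smooth on $Q$, with minimum $f^*$ over $Q$. Start at $x^0\in Q$ with $f(x^0)-f^*\le F_0$.

**Algorithm 4** FW via LADDER

For $k=0,\dots,N-1$:

1. Obtain $h^k$ from LADDER with $\rho=\eta D$.
2. Find $s^k\in\arg\min_{s\in Q}\langle h^k,s\rangle$.
3. Set $x^{k+1}=x^k+\eta(s^k-x^k)$.

**Corollary 2.** *Let Assumptions 1 and 4 hold. Let $\varepsilon\le\min\{F_0,LD^{p+1}\}$ and $\kappa=(LD^{p+1}/\varepsilon)^{1/p}$. Suppose that $\Delta\le c\,\varepsilon/(\kappa\sqrt d)$, where $c>0$ is a sufficiently small constant depending on $p$. For a suitable $\eta$, Algorithm 4 achieves $\mathbb Ef(x^N)-f^*\le\varepsilon$ with*
$$N=\mathcal O\left(\Big[\frac{L_1D^2}{\varepsilon}+d^{\frac{p+1}2}\kappa+\frac{d^2\sigma_\nabla^2D^2\kappa}{\varepsilon^2}+\frac{d^2\sigma_f^2\kappa^3}{\varepsilon^2}\Big]\log\frac{3F_0}{\varepsilon}\right)$$
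*and $\mathcal O(N+d^p)$ function values.*

Ignoring the logarithm, exact values and $p=2$ give $\varepsilon^{-1}+d^{3/2}\varepsilon^{-1/2}+d^2$ calls, against $d\varepsilon^{-1}$ in [1]. In opf, the power $\varepsilon^{-6}$ becomes $\varepsilon^{-2-3/p}$.

The approximation also applies without convexity.

**Corollary 3.** *Let Assumption 1 hold, let the values be exact, and let $f(x^0)-\inf_{\mathbb R^d}f\le F_0$. A point $y$ with $\mathbb E\|\nabla f(y)\|\le\varepsilon$ can be found from*
$$\mathcal O\Big(d^p+d^{\frac{p+1}2}F_0L^{1/p}\varepsilon^{-\frac{p+1}p}\Big)$$
*function values.*

Both corollaries are proved in Appendix D. Corollary 3 solves polynomial subproblems, which need no oracle calls but may be computationally hard. For $p=2$ it recovers the rate of [6]. Simulating the oracle of [7] by differences gives the factor $d^{p-1+1/p}$, and our factor is smaller for every $p\ge3$.

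We claim optimality only for gradient approximation. An optimization method that chooses its path more carefully can do better, as [19] shows for $p=2$.

# Appendix

## A Auxiliary Lemmas and Facts

### A.1 The sphere

Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. The Poincaré inequality gives $\operatorname{Var}g(u)\le M^2/(n-1)$ for every $M$-Lipschitz function $g$. For every unit vector $v$, we also have $\mathbb P(|\langle u,v\rangle|>t)\le2e^{-nt^2/2}$.

### A.2 Random tensors

Let $Z$ be a tensor of order $j\le p$ on $\mathbb R^n$ with independent $s$-sub-Gaussian entries. Then $\mathbb E\|Z\|^2\lesssim ns^2$.

To see this, take a $1/(2j)$-net of the sphere with at most $(5j)^n$ points. The norm $\|Z\|$ is at most twice the maximum of $|Z[v_1,\dots,v_j]|$ over net points. Each of these at most $(5j)^{nj}$ evaluations is $s$-sub-Gaussian, so a union bound gives the claim.

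### A.3 Scheduling

Suppose that stream $i$ has period $n_i$, that its jobs need at most $b_i$ pairs, and that $\sum_ib_i/n_i\le1$. Then earliest-deadline-first meets all deadlines [14].

Indeed, suppose that a deadline $T$ is missed. Take the longest interval $[t,T)$ spent entirely on jobs due by $T$. Those jobs and the late job all started at or after $t$. Their total demand is therefore at most $\sum_i\lfloor(T-t)/n_i\rfloor b_i\le T-t$, a contradiction.

### A.4 Linear measurements

**Lemma 4.** *Let $\theta\sim\mathcal N(0,I_m)$. An estimator makes a bounded number of adaptive measurements $\langle\phi_t,\theta\rangle+s_t\xi_t$, where the $\xi_t$ are independent standard Gaussians. Suppose that one of the following holds on every run.*

*(a) All $s_t=0$, and there are at most $m/2$ measurements.*

*(b) All $s_t>0$, and $\sum_t\|\phi_t\|^2/s_t^2\le m/2$.*

*Then its output $\hat\theta$ satisfies $\mathbb P(\|\hat\theta-\theta\|^2\le m/400)\le1/6$.*

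*Proof.* Condition on the observations and on the estimator's randomness. The posterior is Gaussian. In case (a), its covariance is the projection onto the orthogonal complement of the $\phi_t$. In case (b), it is $(I_m+\sum_t\phi_t\phi_t^\top/s_t^2)^{-1}$.

In both cases, at least $r=\lceil m/2\rceil$ eigenvalues are at least $1/2$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The probability is thus at most $\mathbb P(\chi_r^2\le r/100)\le(e/100)^{r/2}<1/6$. □

## B Proof of the accuracy of LADDER

*Proof of Lemma 1.* Put $P^{(p+1)}=0$. For $j=p,\dots,1$, define
$$P^{(j)}(x)=P^{(j+1)}(x)+\frac1{j!}\big(T_j-\nabla^jP^{(j+1)}(a_j)\big)[x-a_j]^j.$$
Each correction gives the required derivative of order $j$ and leaves higher derivatives unchanged. Take $P=P^{(1)}$.

Let $E_j$ be the supremum of $\|\nabla^j(f-P)\|$ on the ball of radius $r_j$ around $\bar x$. Since $\nabla^pP$ is constant, $E_p\le\epsilon_p+2r_pL$. For $j<p$, integrating along segments from $a_j$ gives $E_j\le\epsilon_j+2r_jE_{j+1}$, because the balls are nested. Unrolling this recursion proves the lemma. □

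*Proof of Lemma 2.* Symmetrization does not increase the error. The weights of each difference formula sum to zero, so the subtracted values $f(a)$ cancel. We bound three contributions.

**Bias.** On polynomials of degree at most $p$, the operator $D_u$ is exact differentiation along $u$. Let $\mathcal R(w)$ be the remainder of the Taylor expansion of $f(a+w)$ of order $p$. Then
$$|\mathcal R(w)|\le L\|w\|^{p+1},\qquad\|\nabla\mathcal R(w)\|\le L\|w\|^p.$$
The bias of the entry with directions $v_1,\dots,v_j$ is
$$b(v_1,\dots,v_j)=\gamma^{-j}\sum_{l_1,\dots,l_j}c_{l_1}\cdots c_{l_j}\,\mathcal R\big(\gamma(l_1v_1+\dots+l_jv_j)\big).$$
On the unit balls, both $|b|$ and its Lipschitz constant in $v_1$ are $\lesssim B:=L\gamma^{p+1-j}$. Moreover, $b$ is odd in $v_1$.

Let $d\ge2p$, and suppose that $i_1\notin\{i_2,\dots,i_j\}$. Conditionally on $u_{i_2},\dots,u_{i_j}$, the vector $u_{i_1}$ is uniform on the sphere of a subspace of dimension at least $d-j+1$. The bias of this entry has conditional mean zero, so A.1 bounds its second moment by $\mathcal O(B^2/d)$.

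There are at most $(j-1)d^{j-1}$ other entries, and each is $\mathcal O(B)$. The expected squared Frobenius norm of the bias is therefore $\lesssim d^{j-1}B^2$. For $d<2p$, this follows directly from $|b|\lesssim B$.

**Bounded noise.** Each entry contributes a second moment $\lesssim\Delta^2\gamma^{-2j}$. By (2), the expected squared Frobenius norm is $\lesssim d^j\Delta^2\gamma^{-2j}\le d^{j-1}B^2$.

**Stochastic noise.** All queries lie within $p^2\gamma$ of $a$. Given the basis, the noise entries are independent and sub-Gaussian with parameter $\lesssim(\sigma_f+\sigma_\nabla\gamma)\gamma^{-j}/\sqrt m$. By A.2 and (3), the expected squared operator norm is $\lesssim B^2m_*/m$.

The operator norm is at most the Frobenius norm, so the three bounds prove the lemma. □

*Proof of Lemma 3.* The function $g(t)=\nabla f(a+te)$ has an $L$-Lipschitz derivative of order $p-1$. Its interpolant at $0,\gamma,\dots,(p-1)\gamma$ is exact at $0$. At $s$, its error is at most
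$$\frac L{p!}\prod_{l=0}^{p-1}|s-l\gamma|\lesssim Ls\gamma^{p-1}.$$
Since $s\lesssim\gamma$, every coefficient $\ell_l(s/\gamma)-\ell_l(0)$ is $\mathcal O(s/\gamma)$. Apply Lemma 2 with $j=1$ at each node and use Minkowski's inequality. □

*Proof of Theorems 1 and 2.* Without stochastic noise, $I=0$ and Algorithm 3 is Algorithm 2. It is therefore enough to prove Theorem 2.

**Step 1: the schedule.** We have $\sum_{i<I}m_i4^{-i}\le\sum_{i<I}(2^{i-I}+4^{-i})<3$. The sum of the ratios of job cost to period is thus at most
$$\frac1K\Big(\sum_{j=1}^p(2p)^j+6p^2\Big)\le1.$$
By A.3, all jobs finish on time. Initialization costs $\mathcal O(d^p+d4^I)=\mathcal O(d^p+dm_*)$ pairs.

The input points of a job are fixed when it starts, and its bases and samples are fresh. Lemmas 2 and 3 therefore apply conditionally on the past, however the path reacts to earlier outputs.

**Step 2: the first derivative.** Fix $k$. Since $n_i$ divides $n_{i+1}$, the function $t_{i+1}$ is constant while one result of increment stream $i$ is in use. The summands of $T_1$ consequently estimate the terms of
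$$\nabla f(x^{t_I(k)})+\sum_{i<I}\big[\nabla f(x^{t_i(k)})-\nabla f(x^{t_{i+1}(k)})\big]=\nabla f(a_1).$$

The first summand has root mean square error $\lesssim L\gamma^p$, because $m_I=4^I\ge m_*$.

If $I\ge1$, then $4^I<4m_*\le4\gamma/(d\rho)$. The displacement in increment $i$ is therefore at most $2n_{i+1}\rho\lesssim4^{i-I}\gamma$. Also, $m_*/m_i\le8^{I-i}$. By Lemma 3, this increment has root mean square error
$$\lesssim L\gamma^p\,4^{i-I}\,8^{(I-i)/2}=L\gamma^p\,2^{-(I-i)/2}.$$
Summing gives $(\mathbb E\epsilon_1^2)^{1/2}\lesssim L\gamma^p$.

**Step 3: the higher derivatives.** Apply Lemma 1 with $\bar x=x^k$ and $r_j=2Kd^j\rho$. Put $\beta=d\rho/\gamma$. By (2) and (3),
$$\beta\le d^{-(p-1)/2},\qquad m_*\le1/\beta.$$
For $2\le j\le p$,
$$\prod_{i<j}(2r_i)\lesssim(\gamma\beta)^{j-1}d^{(j-1)(j-2)/2}.$$
By Lemma 2, the term containing $\epsilon_j$ has root mean square
$$\lesssim L\gamma^p\Big[\big(\beta d^{\frac{j-1}2}\big)^{j-1}+\beta^{1/2}\big(\beta d^{\frac{j-1}2}\big)^{j-2}\Big]\le2L\gamma^p.$$
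The last term of Lemma 1 is $\lesssim Ld^{p(p+1)/2}\rho^p\le L\gamma^p$. Since $r_1\ge\rho$, Minkowski's inequality gives (1). □

## C Proof of the lower bounds

*Proof of Theorem 3.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. Steps 1–3 give a construction with an order $j\in\{1,p\}$ and a radius $R$. Steps 4–6 treat the terms of (2).

**Step 1: the functions.** Put $n=\lfloor(d-1)/j\rfloor$. Split the coordinates into a scalar $z$, blocks $x_0,\dots,x_{j-1}\in\mathbb R^n$, and any remaining coordinates. For a tensor $\theta\in\mathbb R^{n^j}$, define
$$g_\theta(x)=n^{-1/2}\chi(\|x\|^2)\,\theta[x_0,\dots,x_{j-1}]=\langle\theta,\phi(x)\rangle.$$
In the Frobenius norm $\|\cdot\|_F$, the map $\phi$ is bounded and Lipschitz, with both constants $\lesssim n^{-1/2}$.

By A.2, a standard Gaussian tensor satisfies $\|\theta\|\le C_0\sqrt n$ with probability at least $1/2$, for some $C_0=C_0(p)$. Let $\pi$ be its law conditioned on this event. For such tensors, the product rule bounds all derivatives of $g_\theta$ of order at most $p+1$ by a constant depending only on $p$.

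Let $o_\nu$ be the point with $z=4\nu R$ and all other coordinates zero. The open ball of radius $2R$ around $o_\nu$ is *cell $\nu$*. The cells are disjoint. Draw $\theta_1,\dots,\theta_M$ independently from $\pi$, with $M$ specified in Step 2, and put
$$f(x)=q(x)+\alpha LR^{p+1}\sum_{\nu=1}^Mg_{\theta_\nu}\Big(\frac{x-o_\nu}R\Big),\qquad q(x)=\frac{LR^{p-1}}4\|x\|^2.$$
Choose $\alpha=\alpha(p)\in(0,1]$ so small that $\|\nabla^2(f-q)\|\le LR^{p-1}/2$ and $\|\nabla^{p+1}(f-q)\|\le L/2$. Then Assumption 1 holds, including for $p=1$, and
$$0\preceq\nabla^2f\preceq LR^{p-1}I_d.\tag{4}$$

**Step 2: the path.** Put $R_l=Rn^{l-j}/j$. Cell $\nu$ has $n^{j-1}$ *stops*, obtained from $o_\nu$ by setting
$$x_l=R_le_{i_l},\qquad l=1,\dots,j-1.$$
For $j=1$, the only stop is $o_\nu$. All stops lie within $R$ of $o_\nu$. At a stop, block $0$ of the gradient is
$$\frac A{\sqrt n}\,\theta_\nu[\,\cdot\,,e_{i_1},\dots,e_{i_{j-1}}],\qquad A=\alpha j^{1-j}LR^pn^{-j(j-1)/2}.\tag{5}$$
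The gradients at the stops thus contain every entry of $\theta_\nu$.

Visit the stops in the order of an odometer, with $i_1$ changing fastest. Index $i_l$ changes fewer than $n^{j-l}$ times, and each change costs length $\sqrt2R_l$. The tour therefore has length at most $2R$. Moving to the next cell costs at most $6R$.

Stay at each stop for $w=\lceil R/(n^{j-1}\rho)\rceil$ steps. Travel takes at most $8R/\rho+n^{j-1}$ steps per cell. With additional waiting, each cell takes exactly
$$S=10wn^{j-1}$$
steps. Our choices below ensure $S\le N$. Take $M=\lfloor N/S\rfloor\ge N/(2S)$, and keep the path fixed after the last cell.

**Step 3: reduction to one cell.** Each pair touches at most two cells, so there are at most $4N\le8MS$ touches. At least half of the cells receive at most $16S$ touches in expectation. Fix such a cell $\nu$. With probability at least $3/4$, at most $64S$ pairs touch it.

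We will verify the following condition.

> (∗) Given the other tensors, any $64S$ pairs touching cell $\nu$ amount to measurements of $\theta_\nu$ that satisfy the hypothesis of Lemma 4, with $m=n^j$.

Average the estimator's $w$ answers at each stop, and use (5) to form an estimate $\hat\theta_\nu$. Treat the other tensors as internal randomness, and abort the estimator if it tries to exceed $64S$ pairs touching the cell. Lemma 4 applies under the Gaussian law, and $\pi$ has density at most $2$ with respect to that law. Hence, for the original estimator,
$$\mathbb P\big(\|\hat\theta_\nu-\theta_\nu\|_F^2>n^j/400\big)\ge\tfrac34-\tfrac13=\tfrac5{12}.$$

By convexity of the squared norm, the total squared gradient error in this cell is at least $wA^2\|\hat\theta_\nu-\theta_\nu\|_F^2/n$. Its expectation is therefore $\gtrsim SA^2$. Summing over these cells gives
$$\frac1N\sum_{k<N}\mathbb E\|h^k-\nabla f(x^k)\|^2\gtrsim A^2.\tag{6}$$
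This holds on average over the tensors, so it holds for some fixed choice.

**Step 4: the motion term is largest.** Use exact values and take
$$j=p,\qquad w=\lfloor n/2560\rfloor,\qquad R=wn^{p-1}\rho.$$
For $d\ge d_0$, we have $w\asymp n$ and $S\le d^p$. The $64S$ pairs give at most $1280wn^{p-1}\le n^p/2$ linear measurements, so (∗) holds. By (5),
$$A\asymp L\rho^pn^{p^2-p(p-1)/2}\asymp Ld^{p(p+1)/2}\rho^p=L\gamma^p.$$

**Step 5: a stochastic term is largest.** Take $j=1$, $R=\gamma$ and $\delta=0$. Then $A=\alpha L\gamma^p$. Equality holds in (3), so $S\le20\gamma/\rho=20dm_*$. It remains to verify (∗).

In opf, add independent $\mathcal N(0,\sigma_f^2)$ noise to each value. The sum in Lemma 4(b) is
$$\lesssim S\,\frac{\alpha^2L^2\gamma^{2p+2}}{n\sigma_f^2}\lesssim\frac{\alpha^2d^2}n.$$
Since $n=d-1$, this is at most $n/2$ for sufficiently small $\alpha(p)$.

In tpf, let $f(x,\xi)=f(x)+\langle\xi',x\rangle+\xi_0$, where $\xi'\sim\mathcal N(0,\sigma_\nabla^2I_d)$ and $\xi_0\sim\mathcal N(0,V)$ are independent. Assumption 4 holds for every $V$.

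Consider a pair $(x,y)$ with $y$ in the cell, and call its answers $Y_x,Y_y$. They are equivalent to
$$Y_x-Y_y\quad\text{and}\quad Y_y-b(Y_x-Y_y),\qquad b=\frac{\langle y,x-y\rangle}{\|x-y\|^2}.$$
If $x=y$, keep only $Y_y$. The two measurements have uncorrelated, and hence independent, Gaussian noises.

The first has noise variance $\sigma_\nabla^2\|x-y\|^2$. By the Lipschitz bound on $\phi$, all measurements of this kind contribute
$$\lesssim S\,\frac{\alpha^2L^2\gamma^{2p}}{n\sigma_\nabla^2}\lesssim\frac{\alpha^2d^2}n$$
to the sum in Lemma 4(b). This is at most $n/4$ for sufficiently small $\alpha(p)$.

The second has noise variance at least $V$. Its coefficient vector is bounded independently of $V$, because $|b|\,\|x-y\|\le\|y\|$ and $y$ lies in one of finitely many cells. For large $V$, these measurements contribute at most $n/4$. Thus (∗) holds, and (6) gives the claim.

**Step 6: the bounded noise term is largest.** Keep the path at $0$ and use no stochastic noise. Put
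$$t=\sqrt{2\log(16N)/d},\qquad R^{p+1}=\Delta/(2Lt).$$
For a uniformly random unit vector $v$, let
$$f_v(x)=q(x)+\alpha LR^{p+1}\chi(\|x/R\|^2)\langle v,x/R\rangle.$$
As in Step 1, this function is convex and satisfies Assumption 1. The oracle returns $q(x)$ if $|f_v(x)-q(x)|\le\Delta$, and $f_v(x)$ otherwise.

Fix the estimator's randomness and consider its run on $q$. By A.1, with probability at least $1/2$ over $v$, all its queries, of which there are at most $4N$, satisfy $|\langle v,x\rangle|\le t\|x\|$. This event is invariant under $v\mapsto-v$. On it, the runs on $f_v$, $f_{-v}$ and $q$ coincide.

Since $\nabla f_{\pm v}(0)=\pm\alpha LR^pv$, every output has mean squared error at least
$$\tfrac12\alpha^2L^2R^{2p}\gtrsim L^2\gamma^{2p}(\log16N)^{-p/(p+1)}.$$
Average over $k$ and then fix a suitable $v$. □

*Proof of Corollary 1.* For the upper bound, use Theorem 1 with the better of $p=1$ and $p=2$. For the lower bound, use Step 4 with $p=2$ and $L=\min\{L_2,L_1/(d^2\rho)\}$. There $R\le d^2\rho$, so (4) shows that the gradient is $L_1$-Lipschitz. The error is $\gtrsim Ld^3\rho^2$, which is the stated minimum. □

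## D Proof of the convergence rates

*Proof of Corollary 2.* Let $x^*$ minimize $f$ over $Q$. The choice of $s^k$ gives
$$\langle\nabla f(x^k),s^k-x^*\rangle\le D\|h^k-\nabla f(x^k)\|.$$
Smoothness and convexity then give the usual inequality [4]
$$f(x^{k+1})-f^*\le(1-\eta)(f(x^k)-f^*)+\eta D\|h^k-\nabla f(x^k)\|+\tfrac12L_1D^2\eta^2.$$
By Theorem 2,
$$\mathbb Ef(x^N)-f^*\le e^{-\eta N}F_0+\tfrac12L_1D^2\eta+\mathcal O(DL\gamma^p).$$

Take $1/\eta$ to be a sufficiently large constant times the bracket in the corollary. Together with the condition on $\Delta$, this makes every term of (2) at most a small constant times $D/\kappa$. Since $DL(D/\kappa)^p=\varepsilon$, each of the last two terms is at most $\varepsilon/3$.

Take $N=\lceil\eta^{-1}\log(3F_0/\varepsilon)\rceil$. Finally, $dm_*\le\gamma/\rho\le1/\eta\le N$, which bounds the initialization cost. □

*Proof of Corollary 3.* Run Algorithm 2 with $\rho=c\,d^{-(p+1)/2}(\varepsilon/L)^{1/p}$. Let $B_k$ be the closed ball of radius $\rho$ around $x^k$. Choose $x^{k+1}$ to minimize $P_k$ on $B_k$, and $y^k$ to minimize $\|\nabla P_k\|$ on $B_k$. Put
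$$\mu_k=\|\nabla P_k(y^k)\|,\qquad E_k=\sup_{B_k}\|\nabla P_k-\nabla f\|.$$

If $\mu_k>0$, the unit-speed negative gradient flow of $P_k$ from $x^k$ stays in $B_k$ for time $\rho$ and decreases $P_k$ at rate at least $\mu_k$. Hence $P_k(x^{k+1})\le P_k(x^k)-\rho\mu_k$, which also holds when $\mu_k=0$. It follows that
$$f(x^{k+1})\le f(x^k)-\rho\mu_k+\rho E_k,\qquad\|\nabla f(y^k)\|\le\mu_k+E_k.$$
Summing gives
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(y^k)\|\le\frac{F_0}{\rho N}+2\max_{k<N}\mathbb EE_k.$$

By (1), the last term is at most $\varepsilon/2$ for sufficiently small $c(p)$. Take $N=\lceil2F_0/(\rho\varepsilon)\rceil$ and return a uniformly random $y^k$. □
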